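\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Tighter swarms are cheaper to steer]{Tighter swarms are cheaper to steer: structure and non-uniqueness of first order optimal consensus controls on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}


\begin{abstract}
We study the optimal control problem of Huang and Park for the first order swarm sphere model with coupling strength $\kappa\ge0$. We prove that decreasing the mutual distances of the initial positions never increases the minimal cost, with a sharp quantitative bound. The reason is that, for data in a closed hemisphere, every optimal control is at positive times a symmetric attractive coupling whose weights are at least the gain of the linearized problem. For data in an open hemisphere, optimal trajectories stay in the convex hull of the data, and they are unique if $\kappa=0$. In contrast, for every $\kappa>0$, every horizon above an explicit value and all sufficiently large swarms, uniqueness fails for some data in an open hemisphere of $\bbs^{d-1}$, $d\ge3$.
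\end{abstract}

\maketitle

\section{Introduction}
A basic model for the collective behaviour of particles on a manifold is the swarm sphere model \cite{Lo,OS}, in which unit vectors are attracted by their mean. Huang and Park \cite{HP} proposed to speed up its convergence to consensus by a centralized control. Their first order system is
\begin{equation}\label{model}
\dot x_i=\kappa P_{x_i}\bar x+P_{x_i}u_i,\qquad x_i(0)=x_i^0\in\bbs^{d-1},\qquad i\in[N]:=\{1,\dots,N\},
\end{equation}
where $P_xv=v-\la x,v\ra x$ and $\bar x=\frac1N\sum_jx_j$. The controls $u_i\in L^2(0,T;\R^d)$ are chosen to attain
\begin{equation}\label{cost}
\cV_d(\bx^0):=\min_{\bu}\int_0^T\Big(\Var(\bx)+\frac\lambda N\sum_{i=1}^N\|u_i\|^2\Big)\dd t,\qquad \Var(\bx):=\frac1N\sum_{i=1}^N\|x_i-\bar x\|^2.
\end{equation}
Throughout, $N,d\ge2$, $\kappa\ge0$ and $\lambda,T>0$. The paper \cite{HP} gives the existence of optimal controls, the Pontryagin system and simulations. It also treats a second order model, which is not considered here.

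We ask whether a tighter swarm is always cheaper to steer:
\[
\text{if }\|x_i^0-x_j^0\|\le\|y_i^0-y_j^0\|\text{ for all }i,j,\text{ is }\cV_d(\bx^0)\le\cV_d(\by^0)\,?
\]
There is no evident way to turn a control for $\by^0$ into one for $\bx^0$, and the two configurations need not be joined by a motion in $\bbs^{d-1}$ along which all distances are monotone. Nevertheless the answer is yes, for all data and all parameters (Theorem \ref{thmcomp}).

The proof rests on a description of the optimal controls (Theorem \ref{thmnet}). The controller may push each particle in any direction. Yet for data in a closed hemisphere, every optimal trajectory solves, for $t>0$, a weighted swarm sphere model
\[
\dot x_i=\frac1N\sum_{j\ne i}\big(\kappa+a_{ij}(t)\big)P_{x_i}x_j,\qquad a_{ij}(t)=a_{ji}(t)\ge g(t),
\]
where
\begin{equation}\label{gain}
g(t):=\frac1\lambda\,\frac{\tanh\omega(T-t)}{\omega+\kappa\tanh\omega(T-t)},\qquad\omega:=\sqrt{\kappa^2+1/\lambda}.
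\end{equation}
The function $g$ solves $\dot g=g^2+2\kappa g-1/\lambda$, $g(T)=0$. It is the optimal gain of the linear-quadratic problem obtained by linearizing at consensus. It follows that, for data in an open hemisphere, the convex hull of an optimally controlled swarm can only shrink.

One may then expect the optimal control to be unique on an open hemisphere. This is true for $\kappa=0$ (Theorem \ref{thmuniq}). However, it is false for every $\kappa>0$ and every $\lambda>0$, as soon as $d\ge3$, $T$ exceeds an explicit time and $N$ is large (Theorem \ref{thmnon}). Thus an arbitrarily weak attraction between the particles destroys uniqueness.

Optimal consensus control was studied for Cucker--Smale models in \cite{BBCK,CFPT}. Later work includes exponential turnpike estimates \cite{HZ,BCST}, and existence and mean-field limits for a diffusive model on the sphere \cite{JK}. For a minimum time problem on the circle, \cite{OK} finds numerically that the value is not a function of $\|\bar x\|$ alone, and notes non-uniqueness at symmetric states. The closest precedents of Theorem \ref{thmnet} that we know concern linear systems, where certain linear-quadratic regulators turn out to be graph Laplacians \cite{CR,GM}. Theorem \ref{thmcomp} is a statement of Kneser--Poulsen type, and we borrow from that subject the interpolation in twice the dimension \cite{Al,BC}. Variations into an unused dimension, and the argument for Theorem \ref{thmuniq}, are modelled on the uniqueness theory of harmonic maps into a hemisphere \cite{JaK,SS,INSZ}. Theorem \ref{thmnon} shows that this analogy breaks down for $\kappa>0$.

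\section{Swarm sphere model with optimal controls}\label{sec:2}
In this section we describe the optimal controls and then compare initial configurations. A configuration lies in a closed (open) hemisphere if there is $e\ne0$ with $\la x_i,e\ra\ge0$ ($>0$) for all $i$. We regard $\bbs^{d-1}$ as a subset of $\bbs^{D-1}$ for $D\ge d$, so that $\cV_D\le\cV_d$.

\subsection{Optimality system}
The component of $u_i$ along $x_i$ has a cost and no effect, so we take $u_i\perp x_i$. Let $X$ and $U$ be the $N\times d$ matrices with rows $x_i$ and $u_i$. Matrices carry the Frobenius inner product. Put
\[
\Pi=\tfrac1N\mathbf 1\mathbf 1^\top,\qquad h_i=h_i(X)=\la x_i,\bar x\ra,\qquad F=\kappa(\Pi-\diag h).
\]
Then \eqref{model} reads $\dot X=FX+U$, and the cost is $\lambda\cE(X)$, where
\[
\cE(X)=\frac1N\int_0^T\Big(\|\dot X-FX\|^2+\frac1\lambda\big(N-\la X,\Pi X\ra\big)\Big)\dd t .
\]
Minimizers among $H^1$ paths with given initial data exist by the direct method.

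Let $X$ be one of them. Vary it along $\xi$ with rows $\xi_i=P_{x_i}\zeta_i$, where $\zeta_i(0)=0$. The variation of $h$ does not contribute, because $u_i\perp x_i$. Hence $\int_0^T(\la U,\dot\xi-F\xi\ra-\lambda^{-1}\la\Pi X,\xi\ra)\dd t=0$, which gives the Pontryagin system in the form
\begin{equation}\label{PMP}
-\dot u_i=p-\kappa h_iu_i+\rho_ix_i,\qquad u_i(T)=0.
\end{equation}
Here $p=\bar x/\lambda+\kappa\bar u$, $\bar u=\frac1N\sum_ju_j$ and $\rho_i=\la u_i,\dot x_i\ra-\la p,x_i\ra$. By bootstrapping, $X$ and $U$ are smooth. Multiplying \eqref{PMP} by $u_i$ and using Gronwall's lemma gives $\max_i\|u_i\|\le Te^{2\kappa T}/\lambda$. Therefore
\begin{equation}\label{bounds}
\|u_i\|+\|\dot u_i\|+\|\dot x_i\|+\|\ddot x_i\|\le C(\kappa,\lambda,T).
\end{equation}
With the symmetric matrix $M=\Pi/\lambda+\diag\rho$, the system becomes
\begin{equation}\label{linear}
\dot X=FX+U,\qquad-\dot U=FU+MX,\qquad U(T)=0.
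\end{equation}
In particular $\frac{\dd}{\dd t}X^\top U=U^\top U-X^\top MX$, and so
\begin{equation}\label{momentum}
X^\top U\text{ is symmetric at all times.}
\end{equation}
We now freeze $F(t)$ and $M(t)$ along $X$. For an $H^1$ path $Z$ with $N$ rows and any number of columns, set
\[
q(Z)=\int_0^T\big(\|\dot Z-FZ\|^2-\la Z,MZ\ra\big)\dd t,
\]
and let $q(\cdot,\cdot)$ be the associated bilinear form.

\begin{lemma}\label{lemid}
Let $X$ be optimal. Every $H^1$ path $Y$ in $(\bbs^{d-1})^N$ satisfies
\begin{equation}\label{identity}
N\big(\cE(Y)-\cE(X)\big)=q(Y-X)-\kappa^2\int_0^T\|h(Y)-h(X)\|^2\dd t-2\la U(0),Y(0)-X(0)\ra.
\end{equation}
Moreover, with a constant $C$ independent of the data,
\begin{equation}\label{super}
\cV_d(Y^0)\le\cV_d(X^0)-\frac{2\lambda}N\la U(0),Y^0-X^0\ra+C\|Y^0-X^0\|^2.
\end{equation}
In particular $\cV_d$ is Lipschitz continuous.
\end{lemma}
\begin{proof}
If $U_Y$ is the tangential control that generates $Y$, then
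\[
\dot Y-FY=U_Y-\kappa\diag\big(h(Y)-h(X)\big)Y,
\]
and the two terms on the right are orthogonal row by row. Also $\la Y,MY\ra=\lambda^{-1}\la Y,\Pi Y\ra+\sum_i\rho_i$. Thus $N\cE(Y)$ equals $q(Y)-\kappa^2\int_0^T\|h(Y)-h(X)\|^2\dd t$ up to a constant independent of $Y$. By \eqref{linear} we have $q(X,Z)=-\la U(0),Z(0)\ra$ for every $Z$, and \eqref{identity} follows.

For \eqref{super}, take $y_i(t)=R_ix_i(t)$, where $R_i$ is a plane rotation sending $x_i^0$ to $y_i^0$. By \eqref{bounds}, $\|Y-X\|_{H^1}\le C\|Y^0-X^0\|$.
\end{proof}

\subsection{Optimal controls as attractive couplings}
\begin{theorem}\label{thmnet}
Let $\bx^0$ lie in a closed hemisphere, and let $(\bx,\bu)$ be any optimal pair for \eqref{model}--\eqref{cost}.
\begin{enumerate}
\item[(i)] There are smooth functions $a_{ij}=a_{ji}$ on $(0,T]$ such that
\begin{equation}\label{network}
u_i(t)=\frac1N\sum_{j\ne i}a_{ij}(t)P_{x_i(t)}x_j(t),\qquad a_{ij}(t)\ge g(t).
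\end{equation}
\item[(ii)] $\cV_D(\bx^0)=\cV_d(\bx^0)$ for all $D\ge d$.
\item[(iii)] If $\bx^0$ lies in an open hemisphere, then (i) holds on $[0,T]$. Moreover, for $0\le s\le t\le T$, each $x_i(t)$ is a nonnegative linear combination of $x_1(s),\dots,x_N(s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Steps 1--3 we assume $d>N$.

\emph{Step 1: a Riccati equation.} Let the $N\times N$ matrices $\Phi,\Psi$ solve
\[
\dot\Phi=F\Phi+\Psi,\qquad-\dot\Psi=F\Psi+M\Phi,\qquad\Phi(T)=I,\quad\Psi(T)=0.
\]
By \eqref{linear}, $X=\Phi X(T)$ and $U=\Psi X(T)$. Since $d>N$, some unit vector $e$ is orthogonal to all $x_i(T)$, and hence to all $x_i(t)$. Given $\phi\in H^1(0,T;\R^N)$ with $\phi(0)=0$, let $Y$ have rows $(1-\epsilon^2\phi_i^2)^{1/2}x_i+\epsilon\phi_ie$. Then $Y-X=\epsilon\phi e^\top+O(\epsilon^2)$ in $H^1$, while $h(Y)-h(X)=O(\epsilon^2)$. Hence \eqref{identity} gives $q(\phi)\ge0$.

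Jacobi's classical argument now shows that $\Phi(s)$ is invertible for $0<s<T$. Suppose $\Phi(s)c=0$. Let $\phi=\Phi c$ on $[s,T]$ and $\phi=0$ on $[0,s]$. Integration by parts gives $q(\phi,\zeta)=-\la\Psi(s)c,\zeta(s)\ra$, so $q(\phi)=0$. By the Cauchy--Schwarz inequality, $q(\phi,\zeta)=0$ whenever $\zeta(0)=0$. Thus $\Psi(s)c=0$, and $c=0$ by uniqueness for the linear system.

Consequently $A=\Psi\Phi^{-1}$ is smooth on $(0,T]$, and
\begin{equation}\label{riccati}
U=AX,\qquad-\dot A=A^2+AF+FA+M,\qquad A(T)=0.
\end{equation}
The transpose of $A$ solves the same terminal value problem, so $A$ is symmetric. Projecting the $i$-th row of $U=AX$ gives $u_i=\sum_{j\ne i}A_{ij}P_{x_i}x_j$. We set $a_{ij}=NA_{ij}$.

\emph{Step 2: the lower bound.} Let $B=A-g\Pi$. We must show that $B_{ij}\ge0$ for $i\ne j$. Since $\sum_kA_{ik}\la x_i,x_k\ra=\la x_i,u_i\ra=0$, the row sums of $A$ can be written in terms of off-diagonal entries alone:
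\begin{equation}\label{rows}
S_i:=\sum_kA_{ik}=\sum_{k\ne i}\Big(B_{ik}+\frac gN\Big)\big(1-\la x_i,x_k\ra\big).
\end{equation}
We have $A^2=B^2+g(A\Pi+\Pi A)-g^2\Pi$ and $(A\Pi+\Pi A)_{ij}=(S_i+S_j)/N$. So \eqref{riccati} and the equation for $g$ give, for $i\ne j$,
\begin{align*}
-\dot B_{ij}={}&\big(B_{ii}+B_{jj}-\kappa h_i-\kappa h_j\big)B_{ij}+\sum_{k\ne i,j}B_{ik}B_{kj}\\
&+\frac{\kappa+g}N(S_i+S_j)+\frac{\kappa g}N(2-h_i-h_j).
\end{align*}
Insert \eqref{rows}, and regard $X$ and the diagonal of $B$ as given continuous functions on $(0,T]$. This is then a locally Lipschitz system for the off-diagonal entries. If all of them are nonnegative and $B_{ij}=0$, the right-hand side is nonnegative, because $\kappa,g\ge0$ and $h_i,h_j\le1$. The nonnegative orthant is therefore invariant backward in time. Since $B(T)=0$, (i) follows.

\emph{Step 3: open hemispheres.} We have $\dot\Phi=(F+A)\Phi$, and $F+A$ has nonnegative off-diagonal entries. Hence $\Phi(t)\Phi(s)^{-1}$ is entrywise nonnegative for $0<s\le t\le T$.

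If the data lie in an open hemisphere, there are a unit vector $e'$ and $\delta>0$ with $X(s)e'\ge\delta\mathbf 1$ for small $s$. Since $\Phi(s)^{-1}X(s)e'=X(T)e'\le\mathbf 1$, the entries of $\Phi(s)^{-1}$ lie in $[0,1/\delta]$. So $\Phi(0)$ is invertible and $A$ is smooth on $[0,T]$. The formula $X(t)=\Phi(t)\Phi(s)^{-1}X(s)$ now gives (iii).

\emph{Step 4: arbitrary $d$.} Take $D>\max\{N,d\}$. If the data lie in an open hemisphere of $\bbs^{d-1}$, Step 3 shows that an optimal trajectory in $\bbs^{D-1}$ stays in $\R^d$. Thus $\cV_D=\cV_d$ for such data. By continuity the same holds for data in a closed hemisphere. As $\cV_D$ is nonincreasing in $D$, this proves (ii). Every optimal pair in $\bbs^{d-1}$ is therefore optimal in $\bbs^{D-1}$, and Steps 1--3 apply to it.
\end{proof}

Since $\bbs^{d-1}$ lies in a closed hemisphere of $\bbs^d$, part (ii) gives $\cV_D(\bx^0)=\cV_{d+1}(\bx^0)$ for all $D>d$ and all $\bx^0\in(\bbs^{d-1})^N$. A second extra dimension is never of use to the controller.

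For the remaining configurations we use Stiemke's theorem of the alternative: if $\bx$ lies in no closed hemisphere, then $X$ has rank $d$ and
\begin{equation}\label{stiemke}
\textstyle\sum_ic_ix_i=0\quad\text{for some }c_1,\dots,c_N>0.
\end{equation}

\begin{remark}
At a time when $\bx(t)$ lies in no closed hemisphere, \eqref{network} holds for a purely algebraic reason. Put $X^+=(X^\top X)^{-1}X^\top$. By \eqref{momentum}, the matrix $A=UX^++(UX^+)^\top-(X^+)^\top X^\top UX^+$ is symmetric and satisfies $AX=U$, and any large multiple of $cc^\top$ may be added to it. After the first time at which $\bx(t)$ lies in a closed hemisphere, Theorem \ref{thmnet} applies to the rest of the trajectory. So, for arbitrary data, a representation \eqref{network} exists at all times except possibly one.
\end{remark}

\subsection{Comparison of initial configurations}
\begin{theorem}\label{thmcomp}
Let $\bx^0,\by^0\in(\bbs^{d-1})^N$ satisfy $\|x_i^0-x_j^0\|\le\|y_i^0-y_j^0\|$ for all $i,j$. Then
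\begin{equation}\label{comparison}
\cV_d(\by^0)-\cV_d(\bx^0)\ge\frac{\tanh\omega T}{\omega+\kappa\tanh\omega T}\big(\Var(\by^0)-\Var(\bx^0)\big)\ge0.
\end{equation}
The constant cannot be increased for any $N,d,\kappa,\lambda,T$.
\end{theorem}
\begin{proof}
The constant is $\lambda g(0)$. The second inequality holds because $\Var(\bx)=\frac1{2N^2}\sum_{i,j}\|x_i-x_j\|^2$.

Suppose first that $\bx^0$ lies in no closed hemisphere. With $c$ as in \eqref{stiemke},
\[
0\le\Big\|\sum_ic_iy_i^0\Big\|^2=\sum_{i,j}c_ic_j\big(\la y_i^0,y_j^0\ra-\la x_i^0,x_j^0\ra\big).
\]
Every term on the right is nonpositive, so the two Gram matrices agree. The configurations then differ by an orthogonal map, and all members of \eqref{comparison} vanish.

Now let $\bx^0$ lie in a closed hemisphere. For $0<\delta<1$ and $0\le s\le\pi/2$, let $Z(s)$ have rows
\[
z_i(s)=\big(\sqrt{1-\delta^2}\,\cos s\;x_i^0,\ \sqrt{1-\delta^2}\,\sin s\;y_i^0,\ \delta\big)\in\bbs^{2d}.
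\]
This is the interpolation of \cite{Al,BC} with one more coordinate, which places $Z(s)$ in an open hemisphere. All distances $\|z_i-z_j\|$ are nondecreasing in $s$.

The function $s\mapsto\cV_{2d+1}(Z(s))$ is Lipschitz. At an interior point of differentiability, choose an optimal pair starting from $Z(s)$. Using \eqref{super} for increments of both signs, and then Theorem \ref{thmnet}(iii), we get
\begin{align*}
\frac{\dd}{\dd s}\cV_{2d+1}(Z)&=-\frac{2\lambda}N\sum_i\la u_i(0),z_i'\ra=\frac\lambda{2N^2}\sum_{i\ne j}a_{ij}(0)\frac{\dd}{\dd s}\|z_i-z_j\|^2\\
&\ge\lambda g(0)\frac{\dd}{\dd s}\Var(Z).
\end{align*}
Integrating and letting $\delta\to0$ gives \eqref{comparison} with $\cV_{2d+1}$ in place of $\cV_d$. Finally $\cV_d(\by^0)\ge\cV_{2d+1}(\by^0)$, while $\cV_d(\bx^0)=\cV_{2d+1}(\bx^0)$ by Theorem \ref{thmnet}(ii).

For sharpness, let $\bx^0$ be a consensus, and steer $\by^0$ by the feedback $u_i=gP_{y_i}\bar y$. Put $\Sigma=\frac1N\sum_i\|P_{y_i}\bar y\|^2$. Then $\frac{\dd}{\dd t}\Var=-2(\kappa+g)\Sigma\le0$, and
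\[
\Var+\lambda g^2\Sigma+\frac{\dd}{\dd t}(\lambda g\Var)=\lambda(g^2+2\kappa g)(\Var-\Sigma).
\]
Here $\Var-\Sigma=\frac1N\sum_i(1-h_i)^2\le N\Var^2$. Hence $\cV_d(\by^0)\le\lambda g(0)\Var(\by^0)+C\Var(\by^0)^2$, and we let $\by^0$ tend to $\bx^0$.
\end{proof}

\section{Uniqueness and non-uniqueness on a hemisphere}\label{sec:3}
In this section the data lie in an open hemisphere. The only term of \eqref{identity} that can work against uniqueness is the one containing $\kappa^2$, and we show that it does.

\subsection{Model without coupling}
\begin{theorem}\label{thmuniq}
If $\kappa=0$ and $\bx^0$ lies in an open hemisphere, then the optimal control is unique.
\end{theorem}
\begin{proof}
Let $X,Y$ be optimal and $Z=Y-X$. The solution $A$ of \eqref{riccati} along $X$ exists on $[0,T]$, and $F=0$. Therefore
\[
\|\dot Z\|^2-\la Z,MZ\ra=\|\dot Z-AZ\|^2+\frac{\dd}{\dd t}\la Z,AZ\ra.
\]
Since $Z(0)=0$ and $A(T)=0$, \eqref{identity} gives $0=q(Z)=\int_0^T\|\dot Z-AZ\|^2\dd t$. Hence $Z=0$.
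\end{proof}

\subsection{Model with coupling}
\begin{theorem}\label{thmnon}
Let $\kappa>0$, $\lambda>0$, $d\ge3$ and
\[
T>T_*:=\int_0^\infty\frac{\dd a}{a^2+2\kappa a+1/\lambda}.
\]
For every sufficiently large $N$, there are data in an open hemisphere of $\bbs^{d-1}$ with two optimal trajectories that are not obtained from each other by relabelling the particles.
\end{theorem}

By Theorem \ref{thmnet}(ii) it suffices to take $d=3$. We will place a crowd on the equator near $e_1$, and one further particle, the probe, just above the opposite half of the equator. For a suitable crowd it is never optimal for the probe to travel over the pole $e_3$. As its starting point moves, its route must then jump from one side of the sphere to the other. We need four lemmas. From now on, subscripts $1,2,3$ on $y,w,m,p,V,\gamma$ denote coordinates in $\R^3$.

For continuous fields $m,p:[0,T]\to\R^3$ and a path $y$ in $\bbs^2$, let
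\[
I_{m,p}(y)=\int_0^T\big(\|\dot y-\kappa P_ym\|^2-2\la y,p\ra\big)\dd t.
\]
A \emph{minimizer} of $I_{m,p}$ is a path that minimizes it among $H^1$ paths with the same initial point. Minimizers exist from every point, and as in \eqref{PMP} they solve
\begin{equation}\label{one}
\dot y=\kappa P_ym+w,\qquad-\dot w=p-\kappa hw+\rho y,\qquad w(T)=0,
\end{equation}
with $h=\la y,m\ra$ and $\rho=\la w,\dot y\ra-\la p,y\ra$. Each terminal point $y(T)$ determines one solution of \eqref{one} on $[0,T]$, and $w$ is bounded in terms of the fields by Gronwall's lemma. Every particle of an optimal trajectory solves \eqref{one} with $m=\bar x$ and $p=\bar x/\lambda+\kappa\bar u$. We call these the \emph{fields of the trajectory}.

\begin{lemma}\label{lemlimit}
Let $(m^k,p^k)\to(m,p)$ uniformly. Suppose that either each $y^k$ is a minimizer of $I_{m^k,p^k}$, or each $y^k$ is the path of a particle in an optimal trajectory with fields $(m^k,p^k)$ and $N_k$ particles, where $N_k\to\infty$. Then a subsequence of $y^k$ converges in $C^1$ to a minimizer of $I_{m,p}$.
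\end{lemma}
\begin{proof}
By \eqref{one}, the pairs $(y^k,w^k)$ are bounded and equi-Lipschitz. So a subsequence of $y^k$ converges in $C^1$ to some $y$. Let $\tilde y$ be a competitor for $y$. Applying rotations that tend to the identity, we obtain paths $\tilde y^k\to\tilde y$ in $H^1$ with $\tilde y^k(0)=y^k(0)$. It suffices to show that $I_{m^k,p^k}(y^k)\le I_{m^k,p^k}(\tilde y^k)+o(1)$, which is clear in the first case.

In the second case, replace $y^k$ by $\tilde y^k$ and keep all other paths. The mean changes by $\Delta/N_k$, where $\Delta=\tilde y^k-y^k$. The control of any other particle becomes $u_j-\kappa P_{x_j}\Delta/N_k$. The sum of their squared norms therefore changes by $-2\kappa\la\bar u,\Delta\ra+O(1/N_k)$. The term $N_k\Var/\lambda$ changes by $-2\la\bar x,\Delta\ra/\lambda+O(1/N_k)$. Adding the change for the replaced particle, we find that $N_k\cE$ changes by
\[
I_{m^k,p^k}(\tilde y^k)-I_{m^k,p^k}(y^k)+O(1/N_k).
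\]
This change is nonnegative by optimality.
\end{proof}

\begin{lemma}\label{lemsecond}
Suppose $m_3=p_3=0$, and let $y$ be a minimizer of $I_{m,p}$ with $y_3(0)=0$. Let $V$ be a parallel unit tangent field along $y$, so that $\dot V=-\la V,\dot y\ra y$. Then
\[
\int_0^Ty_3^2\,\la V,w\ra\,\la V,w+2\kappa m\ra\,\dd t\ge0.
\]
\end{lemma}
\begin{proof}
Let $\tilde y=y+\Delta$ be a competitor. By orthogonality,
\[
\|\dot{\tilde y}-\kappa P_{\tilde y}m\|^2=\|w+\dot\Delta+\kappa h\Delta\|^2-\kappa^2\la\Delta,m\ra^2.
\]
Integrate by parts, and use \eqref{one} and $2\la y,\Delta\ra=-\|\Delta\|^2$. This gives
\[
0\le I_{m,p}(\tilde y)-I_{m,p}(y)=\int_0^T\big(\|\dot\Delta+\kappa h\Delta\|^2-\rho\|\Delta\|^2-\kappa^2\la\Delta,m\ra^2\big)\dd t.
\]
Take $\tilde y=(y+\epsilon\xi)/\|y+\epsilon\xi\|$ with $\xi=y_3V$, and let $\epsilon\to0$. It follows that the last integral is nonnegative with $\xi$ in place of $\Delta$.

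The third coordinates in \eqref{one} give $\dot y_3+\kappa hy_3=w_3$ and $\frac{\dd}{\dd t}(y_3w_3)=w_3^2-\rho y_3^2$. So the integrand for $\xi$ is
\[
\frac{\dd}{\dd t}(y_3w_3)+y_3^2\big(\|\dot V\|^2-\kappa^2\la V,m\ra^2\big).
\]
The first term integrates to zero, and $\|\dot V\|^2=\la V,w+\kappa m\ra^2$.
\end{proof}

Write $I_0$ for the functional with the constant fields $(m,p)=(e_1,e_1/\lambda)$, and put $\iota(\theta)=(\cos\theta,\sin\theta,0)$. For these fields, the solution of \eqref{one} ending at $\iota(s)$ is $y=\iota(\theta_s)$, $w=v_s\iota'(\theta_s)$, where
\begin{equation}\label{angle}
\dot\theta_s=-\kappa\sin\theta_s+v_s,\qquad\dot v_s=\kappa v_s\cos\theta_s+\frac1\lambda\sin\theta_s,\qquad\theta_s(T)=s,\quad v_s(T)=0.
\end{equation}

\begin{lemma}\label{lemzero}
Let $T>T_*$.
\begin{enumerate}
\item[(a)] A minimizer of $I_0$ either is one of the constants $\pm e_1$, or stays for $0<t\le T$ in one open half of a great circle with endpoints $\pm e_1$.
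\item[(b)] The set $\mathcal M$ of minimizers of $I_0$ starting at $-e_1$ is bounded in $C^2$, and $\inf_{y\in\mathcal M}\|\dot y(0)\|>0$.
\item[(c)] There are an open neighbourhood $O$ of $e_1$ and $s_0>0$ with the following properties. For all fields uniformly close enough to $(e_1,e_1/\lambda)$, the map $y(T)\mapsto y(0)$ defined by \eqref{one} is injective on $O$. For $|s|<s_0$, we have $\iota(s)\in O$ and $|\theta_s|<\pi/4$, and $\iota(\theta_s)$ is the only minimizer of $I_0$ with its initial point.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By uniqueness in \eqref{one}, $y$ lies in the span of $e_1$ and $y(T)$, and $y$ is constant if $y(T)=\pm e_1$. Suppose $y(t_0)=\pm e_1$ with $0<t_0<T$. Rotating the part of $y$ after $t_0$ by $\pi$ about the $e_1$-axis gives another minimizer, which must be $C^1$. Hence $\dot y(t_0)=w(t_0)=0$, and $y$ is constant.

(b) Along the paths $-(1-\epsilon^2\phi^2)^{1/2}e_1+\epsilon\phi e_3$, the coefficient of $\epsilon^2$ in $I_0$ is $\int_0^T((\dot\phi-\kappa\phi)^2-\phi^2/\lambda)\dd t$. Suppose this were nonnegative whenever $\phi(0)=0$. Then Jacobi's argument from the proof of Theorem \ref{thmnet} would give a solution on $(0,T]$ of $-\dot a=a^2+2\kappa a+1/\lambda$, $a(T)=0$. But this solution blows up at $T-T_*>0$. So the constant $-e_1$ is not a minimizer, and hence $\dot y(0)\ne0$ on $\mathcal M$. Finally, $\mathcal M$ is compact in $C^1$ by Lemma \ref{lemlimit} and bounded in $C^2$ by \eqref{one}.

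(c) For the constant fields, linearizing \eqref{angle} and using rotational symmetry shows that the differential of the map at $e_1$ is $(\cosh\omega T+\frac\kappa\omega\sinh\omega T)I$. The map depends continuously in $C^1$ on the fields, and this gives $O$. The only minimizer of $I_0$ from $e_1$ is the constant. By Lemma \ref{lemlimit}, all minimizers starting near $e_1$ therefore end in $O$. Injectivity now gives the last assertion for small $s_0$.
\end{proof}

We next define a quadratic form which will be the limit of the integral in Lemma \ref{lemsecond}. For $y\in\mathcal M$ and $(\Theta,W)\in C^1([0,T];\R^2)$, define $\mu,\nu,z,b$ by
\begin{gather}
\kappa\mu=W-\dot\Theta-\kappa\Theta,\qquad\nu=\dot W-\kappa W-\Theta/\lambda,\label{munu}\\
\dot z=-y_1(b+\kappa\mu+\kappa z),\qquad\dot b=\kappa y_1b-\nu-z/\lambda,\qquad z(T)=b(T)=0,\label{zb}
\end{gather}
and set
\[
Q_y(\Theta,W)=\int_0^T(1-y_1^2)\,b\,(b+2\kappa\mu+2\kappa z)\,\dd t.
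\]
The following lemma selects the crowd.

\begin{lemma}\label{lemcrowd}
Let $\kappa>0$ and $T>T_*$. There are $s_1,\dots,s_K\in(-s_0,s_0)$, not necessarily distinct, such that $(\Theta,W)=\sum_{k=1}^K(\theta_{s_k},v_{s_k})$ satisfies $Q_y(\Theta,W)<0$ for all $y\in\mathcal M$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the closed linear span in $C^1([0,T];\R^2)$ of the pairs $(\theta_s,v_s)$ with $|s|<s_0$. These pairs are odd in $s$, so the positive multiples of their finite sums are dense in $\mathcal S$. The forms $Q_y$ are uniformly bounded, so $\{\sup_yQ_y<0\}$ is an open cone. It is therefore enough to show that this cone meets $\mathcal S$.

\emph{Step 1: imaginary angles.} The set of $s\in\mathbb C$ for which the solution of \eqref{angle} exists on $[0,T]$ is open. On this set $s\mapsto(\theta_s,v_s)$ is holomorphic with values in $C^1$. For $s=\mathrm i\sigma$ with $\sigma>0$, the solution is $\mathrm i(\vartheta,\chi)$, where
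\[
\dot\vartheta=-\kappa\sinh\vartheta+\chi,\qquad\dot\chi=\kappa\chi\cosh\vartheta+\frac1\lambda\sinh\vartheta,\qquad\vartheta(T)=\sigma,\quad\chi(T)=0.
\]
The quantity $\chi^2-2\kappa\chi\sinh\vartheta-\frac2\lambda\cosh\vartheta$ is conserved, and $\dot\vartheta(T)<0$. Hence, for $t\le T$,
\[
\dot\vartheta=-\Big(\kappa^2\sinh^2\vartheta+\frac2\lambda(\cosh\vartheta-\cosh\sigma)\Big)^{1/2}.
\]
So $\vartheta$ blows up backward in time at $t=T-\ell(\sigma)$, where
\[
\ell(\sigma)=\int_0^\infty\Big(\kappa^2\sinh^2(\sigma+\beta)+\frac2\lambda\big(\cosh(\sigma+\beta)-\cosh\sigma\big)\Big)^{-1/2}\dd\beta.
\]
The function $\ell$ is smooth, with $\ell'<0$, $\ell(0+)=\infty$ and $\ell(\infty)=0$. We use $\tau=\ell(\sigma)-T$ as the parameter, so that the blow-up occurs at $t=-\tau$.

If $\tau>0$, the solution exists on $[0,T]$ for every $s$ in the segment from $0$ to $\mathrm i\sigma$. By the identity theorem, any continuous linear functional that vanishes on $\mathcal S$ also vanishes on $(\vartheta,\chi)$. Thus $(\vartheta,\chi)\in\mathcal S$ by the Hahn--Banach theorem. Since $\mathcal S$ is closed,
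\[
(\Theta^\tau,W^\tau):=\partial_\tau^2(\vartheta,\chi)\in\mathcal S\qquad\text{for all }\tau>0.
\]

\emph{Step 2: the singularity.} The function $\eta=e^{-\vartheta}$ solves
\[
\dot\eta=f(\eta,\sigma):=\Big(\frac{\kappa^2}4(1-\eta^2)^2+\frac\eta\lambda(e^{-\sigma}-\eta)(e^{\sigma}-\eta)\Big)^{1/2},\qquad\eta(-\tau)=0.
\]
Because $\kappa>0$, the function $f$ is smooth and positive near $\{\sigma>0,\ 0\le\eta\le e^{-\sigma}\}$, and $f(0,\sigma)=\kappa/2$. So $\eta$ extends smoothly in $(t,\tau)$ to a neighbourhood of $[0,T]\times\{0\}$, where it is $t+\tau$ times a smooth positive function. It follows that both
\[
\vartheta+\log(t+\tau)\qquad\text{and}\qquad\chi=\frac{\frac\kappa2(1-\eta^2)-f(\eta,\sigma)}\eta
\]
are smooth there. Writing $r=t+\tau$, we conclude that $\Theta^\tau-r^{-2}$ and $W^\tau$ stay bounded in $C^1$ as $\tau\downarrow0$.

\emph{Step 3: the sign.} All estimates below are uniform in $y\in\mathcal M$, $t\in[0,T]$ and small $\tau$. For $(\Theta^\tau,W^\tau)$, \eqref{munu} gives
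\[
\kappa\mu=2r^{-3}+O(r^{-2}),\qquad\nu=-\lambda^{-1}r^{-2}+O(1).
\]
Gronwall's lemma in \eqref{zb} gives $|z|+|b|=O(r^{-2})$. The equation for $b$ improves this to $b=O(r^{-1})$. Since $y_1=-1+O(t^2)$, we have $\dot z=2r^{-3}+O(r^{-2})$, and so $z=-r^{-2}+O(r^{-1})$. Then $\dot b=2\lambda^{-1}r^{-2}+O(r^{-1})$, and hence
\[
b=-\frac2{\lambda r}+O(1+|\log r|),\qquad b(b+2\kappa\mu+2\kappa z)=-\frac8{\lambda r^4}+O\Big(\frac{1+|\log r|}{r^3}\Big).
\]
Finally $1-y_1^2=\|\dot y(0)\|^2t^2+O(t^3)$ and $\int_0^Tt^2r^{-4}\dd t=\frac1{3\tau}+O(1)$. Therefore
\[
Q_y(\Theta^\tau,W^\tau)=-\frac{8\|\dot y(0)\|^2}{3\lambda\tau}+O(\log^2\tau).
\]
By Lemma \ref{lemzero}(b), the supremum over $\mathcal M$ is negative for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmnon}]
Fix $s_1,\dots,s_K$ and $(\Theta,W)$ as in Lemma \ref{lemcrowd}. For $n\ge2K$, define a configuration $\mathbf c^n$ of $n$ points by
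\[
c_k^n=\iota(\theta_{s_k}(0))\quad(k\le K),\qquad c_k^n=\iota\Big(-\frac{\Theta(0)}{n-K}\Big)\quad(K<k\le n).
\]
Its angles lie in $(-\pi/4,\pi/4)$ and sum to zero. Let $\Gamma=\{\gamma\in\bbs^2:\gamma_3=0,\ \gamma_1\le0\}$. For $N>n$ and $\gamma\in\Gamma$, consider the data
\begin{equation}\label{data}
x_i^0=c_k^n\quad(i<N,\ i\equiv k\bmod n),\qquad x_N^0=\sqrt{1-N^{-2}}\,\gamma+N^{-1}e_3.
\end{equation}
All these points have positive inner product with $e_3+e_1/(2N)$, so they lie in an open hemisphere. The first $N-1$ particles form the crowd, and $y=x_N$ is the probe.

\emph{Step 1: there is $n_0$ such that, for $N>n\ge n_0$, crowd particles with the same initial point have the same path in every optimal trajectory.}
Take any sequence of optimal trajectories for \eqref{data} with $N>n\to\infty$. Then $\Var(\bx^0)\to0$ and $\bar x(0)\to e_1$. Keeping all particles at rest has $\cE\le T\omega^2\Var(\bx^0)$, so the optimal cost tends to zero. Hence $\bar u$ and $\dot{\bar x}$ tend to zero in $L^2$. By \eqref{bounds}, the fields tend uniformly to $(e_1,e_1/\lambda)$.

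By Lemmas \ref{lemlimit} and \ref{lemzero}(c), all crowd particles eventually end in $O$. They solve \eqref{one} with the same fields, so the injectivity in Lemma \ref{lemzero}(c) proves the assertion.

\smallskip
Call a pair $(\gamma,y)$ \emph{exceptional} if
\[
y_2(T)=0,\qquad\text{or}\qquad\gamma\in\{e_2,-e_2\}\text{ and }\gamma_2\,y_2(T)\le0.
\]
This is a closed condition. We claim that, for some $n\ge n_0$, only finitely many $N$ admit an optimal trajectory for \eqref{data} with $(\gamma,y)$ exceptional. In Steps 2--4 we assume the contrary.

\emph{Step 2: the limit $N\to\infty$.} Fix $n\ge n_0$ and take exceptional trajectories with $N\to\infty$. By Step 1 the crowd is described by $n$ paths, each followed by a fraction of the particles that tends to $1/n$. By \eqref{bounds}, along a subsequence these paths converge in $C^1$ to a trajectory $\bx^n$ starting at $\mathbf c^n$. Its last $n-K$ paths coincide. The costs and the fields converge to the $n$-particle cost and fields $(m^n,p^n)$ of $\bx^n$.

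Any $n$-particle path from $\mathbf c^n$, repeated periodically in $i$ and with the probe at rest, is a competitor whose cost tends to its $n$-particle cost. Hence $\bx^n$ is optimal. By Lemma \ref{lemlimit}, a subsequence of the probes converges to a minimizer $y^n$ of $I_{m^n,p^n}$. Moreover $y^n(0)\in\Gamma$, and $(y^n(0),y^n)$ is exceptional.

\emph{Step 3: the fields as $n\to\infty$.} By Theorem \ref{thmnet}(iii), $\bx^n$ stays on the arc $\iota((-\pi/4,\pi/4))$. Thus $m_3^n=p_3^n=0$. Write $x_k^n=\iota(\theta_k^n)$, with controls $v_k^n\iota'(\theta_k^n)$. By \eqref{momentum}, $\sum_kv_k^n=0$. The coupling terms cancel in $\sum_k\dot\theta_k^n$, so $\sum_k\theta_k^n=0$ at all times. The common angle and control of the last $n-K$ particles are therefore
\[
-\frac1{n-K}\sum_{k\le K}\theta_k^n\qquad\text{and}\qquad-\frac1{n-K}\sum_{k\le K}v_k^n.
\]
In particular $(m^n,p^n)\to(e_1,e_1/\lambda)$ uniformly. Lemmas \ref{lemlimit} and \ref{lemzero}(c) then give $(\theta_k^n,v_k^n)\to(\theta_{s_k},v_{s_k})$ uniformly for $k\le K$. Consequently, uniformly on $[0,T]$,
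\begin{equation}\label{fields}
nm_2^n\to\sum_{k\le K}(\sin\theta_{s_k}-\theta_{s_k})=\mu,\qquad np_2^n\to\frac\mu\lambda+\kappa\sum_{k\le K}v_{s_k}(\cos\theta_{s_k}-1)=\nu.
\end{equation}
The two equalities follow from \eqref{angle} and \eqref{munu}.

\emph{Step 4: the contradiction.} Along a subsequence, $y^n$ converges in $C^1$ to a minimizer $y$ of $I_0$ with $y(0)\in\Gamma$. By Lemma \ref{lemzero}(a), a minimizer of $I_0$ from $\pm e_2$ has $\pm y_2(T)>0$. So the second alternative in the definition of an exceptional pair fails for large $n$ in the subsequence, and $y_2^n(T)=0$. Then $y_2(T)=0$. By Lemma \ref{lemzero}(a) again, $y_2\equiv0$. Hence $y(0)=-e_1$, $y\in\mathcal M$ and $y_3^2=1-y_1^2$.

Let $w^n$ be the control of $y^n$, and let $V^n$ be the parallel field along $y^n$ with $V^n(T)=e_2$. Since $y_2\equiv0$, we have $V^n\to e_2$ uniformly. Put $z^n=nV_1^n$ and $b^n=n\la V^n,w^n\ra$. Both vanish at $T$, and \eqref{one} gives
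\begin{align*}
\dot z^n&=-y_1^n\big(b^n+\kappa V_2^n\,nm_2^n+\kappa m_1^nz^n\big),\\
\dot b^n&=\kappa\la y^n,m^n\ra b^n-V_2^n\,np_2^n-p_1^nz^n.
\end{align*}
By \eqref{fields}, the coefficients and forcing terms of this linear system converge uniformly to those of \eqref{zb}. So $(z^n,b^n)\to(z,b)$ and $n\la V^n,m^n\ra\to\mu+z$ uniformly. Multiplying the inequality of Lemma \ref{lemsecond} by $n^2$ and passing to the limit gives $Q_y(\Theta,W)\ge0$. This contradicts Lemma \ref{lemcrowd} and proves the claim.

\emph{Step 5: two optimal trajectories.} Fix $n$ as in the claim, and let $N$ be so large that no exceptional pair occurs. Let $\Gamma_\pm$ be the set of $\gamma\in\Gamma$ for which some optimal trajectory has $\pm y_2(T)\ge0$. These sets cover $\Gamma$. They are closed, by \eqref{bounds} and the continuity of $\cV_3$. They are nonempty, since $\pm e_2\in\Gamma_\pm$.

As $\Gamma$ is connected, some $\gamma$ belongs to both. Since $y_2(T)=0$ is excluded, the corresponding data have one optimal trajectory with $y_2(T)>0$ and another with $y_2(T)<0$. The probe is the only particle that starts off the equator, so no relabelling takes one trajectory to the other.
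\end{proof}

\begin{remark}
The simulations in \cite{HP} use $d=3$, $\kappa=0.5$, $\lambda=0.1$ and $T=4$. For these values $T_*\approx0.45$, so Theorem \ref{thmnon} applies to large swarms. The proof gives no explicit bound on $N$. For $\kappa>0$, we make no claim about uniqueness when $d=2$ or $T\le T_*$.
\end{remark}

\end{document}
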